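# The Memory Cost of Safety in Squeezing for Antisparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe squeezing shrinks an antisparse coding problem by certifying saturated entries and merging their atoms into one vector. We determine how much memory any such method needs when it sweeps $p$ times through a highly overcomplete $m\times n$ Gaussian dictionary. With $R_p=(n/m)^{2^{-p}}$, the answer is $mR_p\min(\sqrt m,R_p)$ atoms, up to polylogarithmic factors. The lower bound allows unlimited computation and safe regions of any shape. A rule that may err with probability $1/n$ needs only about $mR_p$ atoms, so safety itself can cost a factor $\sqrt m$. For one sweep we also find the exact constant. If $n\gg m^2$, the optimal number of atoms held is asymptotic to $\frac{2}{3\sqrt3}(1-\lambda/\lambda_{\max})\,m\sqrt n$, and sphere tests attain it. If $n\ll m^2$, almost the whole dictionary must be held.

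**Index Terms.** Antisparse coding, safe squeezing, safe regions, streaming lower bounds.

## I. Introduction

The solutions of many convex problems in signal processing have most of their coordinates pinned to a known value. Identifying these coordinates early leaves a smaller problem to solve. For the Lasso, this is the purpose of the *safe screening* of El Ghaoui *et al.* [1]. Its tests use a region known to contain the dual solution, and successively smaller regions have been proposed: domes [2], the GAP sphere [3] and the RYU ball [4].

Elvira and Herzet [5] carried this idea over to antisparse coding,

$$x^\star\in\arg\min_{x\in\mathbb R^n}\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_\infty,\qquad A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}. \tag{1}$$

For a generic dictionary, at least $n-m+1$ entries of $x^\star$ are *saturated*, meaning that they equal $\pm\|x^\star\|_\infty$. *Safe squeezing* certifies such entries with a sphere test and replaces their atoms by one signed sum. Ideally, the dimension falls from $n$ to $m$. The authors suggest using this reduction to make a problem fit in memory, and they leave regions finer than spheres to future work.

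In this paper, we show how far that program can go on Gaussian dictionaries. We prove a memory lower bound for every safe procedure that reads the dictionary $p$ times, and we match it. For one sweep, we show that no geometry improves on spheres even in the leading constant. The obstacle lies in certification: guessing all the signs correctly takes polynomially less memory than guaranteeing them.

The closest lower bounds concern the median of a randomly ordered stream. Munro and Paterson [6] found the $\sqrt n$ law for one pass, and about $\log\log n$ passes are necessary and sufficient with polylogarithmic memory [7], [8]. We borrow from [7], [8] the view of a stream as a communication protocol analyzed round by round. These results are one-dimensional, so neither the geometry of a region nor the factor $\sqrt m$ arises in them. Memory lower bounds are also known for worst-case linear programs [9] and for linear regression from fresh samples [10].

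On the algorithmic side, Portnoy and Koenker [11] merge observations of predicted sign in $\ell_1$ regression and check the prediction afterwards. We reuse that check. Multi-step estimators resembling our iteration are studied in [12], [13]. To our knowledge, none of these works determines the memory needed for safe sign identification in growing dimension.

Section II fixes notation. Section III presents the model and the results, and Section IV describes the matching procedures. Proofs are in the appendices.

## II. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathcal B(u,r)$ for a closed ball. For a unit vector $\psi$, $\mathrm{Cap}(\psi,r)$ is the set of unit vectors in $\mathcal B(\psi,r)$. We set $\operatorname{sgn}(0)=1$. The standard Gaussian measure is $\gamma$, and $\Phi(t)=\gamma([-t,t])$. We also put

$$\ell=\log n,\quad \beta=\sqrt{2/\pi},\quad \mu=m/n,\quad R_j=(n/m)^{2^{-j}},\quad \delta_j=\mu R_{j+1}.$$

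Thus $\delta_0=\sqrt\mu$, $\delta_{j}=\sqrt{\mu\delta_{j-1}}$ and $n\delta_{j-1}=mR_j$. Positive constants $c,C$ may change from line to line and depend only on the parameter $\tau$ below.

## III. Limits of Safe Squeezing

### A. Working hypotheses

The entries of $A$ are independent standard Gaussians and $y$ is a fixed unit vector. We take $\lambda=\tau\beta n$ with $\tau\in(0,1)$ fixed. Since $\lambda_{\max}=\|A^Ty\|_1$ concentrates at $\beta n$, the ratio $\lambda/\lambda_{\max}$ tends to $\tau$. We assume that $n$ exceeds a constant depending on $\tau$, and that the number $p\ge1$ of sweeps satisfies

$$\min(m,R_p)\ \ge\ \Lambda:=(\log n)^{110p}. \tag{2}$$

This holds eventually if $p$ is fixed and $n=m^b$ with $b>1$. The exponent in $\Lambda$ is not optimized.

The dual solution $u^\star$ is the projection of $y$ onto $\{u:\|A^Tu\|_1\le\lambda\}$. For $\sigma=\pm1$, let $\mathcal I^\star_\sigma$ be the set of indices $i$ such that $x^\star(i)=\sigma\|x^\star\|_\infty$ for every minimizer. The optimality conditions give [5, Theorem 1]

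$$\sigma a_i^Tu^\star>0\ \Longrightarrow\ i\in\mathcal I^\star_\sigma. \tag{3}$$

In particular, if $\lambda<\lambda_{\max}$, then $i\in\mathcal I^\star_\sigma$ implies $\sigma a_i^Tu^\star\ge0$. The *sphere test* for $\mathcal B(u,r)$ assigns the sign of $a_i^Tu$ to every atom with

$$|a_i^Tu|>r\|a_i\|. \tag{4}$$

### B. Squeezing procedures

A *$p$-sweep procedure* knows $y$ and $\lambda$ and reads $a_1,\dots,a_n$ in order, $p$ times. Between two atoms it retains a state of $B$ bits.

In the last sweep, each atom becomes *pending* when it is read. The procedure has exact access to the pending atoms and their indices. At any time it may *squeeze* a pending atom with a sign $\sigma_i$. The atom is then added to $s=\sum\sigma_ia_i$ and is no longer available. The exact vector $s$ is write-only, but a rounded copy may be kept in the state. At the end, the procedure accepts or rejects. All decisions are arbitrary Borel maps, which may depend on the time and on a random seed.

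The procedure has *budget $k$* if $B\le km$ and it never holds more than $k$ pending atoms. It rejects rather than exceed its budget. It is *safe* if, for every dictionary and seed, acceptance implies $i\in\mathcal I^\star_{\sigma_i}$ for every squeezed atom.

This model contains any method that builds a safe region in $p-1$ sweeps with $B$ bits and tests the atoms in one more. For example, the $t$-th Frank–Wolfe iterate in [5] is a combination of $t$ vectors $\operatorname{sgn}(A^Tz)$ with $z\in\mathbb R^m$. At finite precision, that form of dynamic squeezing therefore uses $O(t)$ sweeps and $O(t)$ vectors of state. The model is more permissive, since decisions need only be justified at the end.

### C. The optimal budget

Define

$$k_p=mR_p\min(\sqrt m,R_p). \tag{5}$$

**Theorem 1.** *A safe $p$-sweep procedure with budget at most $k_p/\Lambda$ accepts with probability at most $1/n$.*

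**Theorem 2.** *There are $p$-sweep procedures with the following properties.*

1. *The first is safe, has budget $\ell^9k_p$, and accepts with probability at least $1-1/n$.*
2. *The second has budget $\ell^9mR_p$. With probability at least $1-1/n$, it accepts and all its decisions are correct.*

Appendices C and B prove these results. For $n=m^5$ they give the following budgets, up to logarithms.

| Sweeps | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Safe (necessary and sufficient) | $m^{7/2}$ | $m^{5/2}$ | $m^{2}$ | $m^{3/2}$ |
| Error probability $1/n$ (sufficient) | $m^{3}$ | $m^{2}$ | $m^{3/2}$ | $m^{5/4}$ |

The factor $\sqrt m$ has a simple informal explanation. Early in the last sweep, $u^\star$ is known to within about $\delta_{p-1}$. The eventual correction changes $a_i^Tu$ by about $\delta_{p-1}$. A safe procedure that forgets $a_i$ must also guard against a correction aligned with $a_i$, whose effect is $\sqrt m$ times larger. A well-shaped region can exclude that direction. The proof shows that doing so costs nearly $m$ bits per atom, about as much as keeping the atom.

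We note two consequences. First, when $R_p\ge\sqrt m$, the matching procedure is the sphere test (4), certified by a GAP sphere. In that range, no other geometry gains more than a polylogarithmic factor for fixed $p$.

Second, no bounded number of sweeps reaches the ideal size $m$. For $n=m^b$, apply Theorem 1 with $p=\lfloor(1-\varepsilon)\log_2\ell\rfloor$, where $R_p\ge\Lambda^2$. It follows that a budget of $m\ell^{O(1)}$ requires $(1-o(1))\log_2\log n$ sweeps.

### D. The exact constant for one sweep

For $x\in[0,1]$, let

$$\rho(x)=\frac{1-\tau}{\beta}\sqrt{(1-x)\mu},\qquad k^\star=n\max_{0\le x\le1}x\,\Phi\big(\sqrt m\,\rho(x)\big). \tag{6}$$

**Theorem 3.** *Let $p=1$, fix $\varepsilon>0$, and let $n\to\infty$ under (2).*

1. *A safe procedure with $B=o(mk^\star)$ and at most $(1-\varepsilon)k^\star$ pending atoms accepts with probability $o(1)$.*
2. *Some safe procedure with $B=O_\varepsilon(m\ell)$ and at most $(1+\varepsilon)k^\star$ pending atoms accepts with probability $1-o(1)$. It squeezes by sphere tests only.*

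The proof is in Appendix D. Formula (6) has a transition at $n\asymp m^2$:

$$k^\star\sim n\quad\text{if } n/m^2\to0,\qquad\qquad k^\star\sim\frac{2}{3\sqrt3}(1-\tau)\,m\sqrt n\quad\text{if } n/m^2\to\infty.$$

For comparison, the static ST1 test of [5] squeezes no atom here, with probability $1-o(1)$. Its threshold is about $(1-\tau)\sqrt m$, whereas $\max_i|a_i^Ty|=O(\sqrt\ell)$.

## IV. Procedures Attaining the Bounds

### A. Locating the dual solution

For an index set $J$ and a unit vector $\theta$, put

$$G_J(\theta)=\frac1{\beta n}\sum_{i\in J}a_i\operatorname{sgn}(a_i^T\theta),\qquad \zeta_J(\theta)=G_J(\theta)-\frac{|J|}{n}\theta. \tag{7}$$

Then $\mathbb E\zeta_J(\theta)=0$. We omit $J$ for the whole dictionary, and write $G_X,\zeta_X$ when $X=A_J$.

If $\zeta$ were a constant $z$, the dual constraint would read $\|u\|+z^Tu\le\tau$. For $\|z\|\le c_0:=(1-\tau)/2$, let $u_z$ be the projection of $y$ onto this set, and let $\Psi(z)=u_z/\|u_z\|$. For other $z$, set $u_z=\Psi(z)=y$.

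Let $\tilde a_i$ be $a_i$ with entries rounded to multiples of $n^{-8}$. Starting from $z_0=0$, sweep $j+1$ computes

$$\theta_j=\Psi(z_j),\qquad z_{j+1}=\frac1{\beta n}\sum_i\tilde a_i\operatorname{sgn}(a_i^T\theta_j)-\theta_j+\frac{\sqrt m}{n}g_j. \tag{8}$$

The $g_j$ are independent standard Gaussian vectors taken from the seed. As in the Gaussian mechanism of differential privacy [14], they mask the influence of any single atom. Storing the sums takes $O(pm\ell)$ bits. We reject if some $\|a_i\|$ or $\|g_j\|$ exceeds $2\sqrt m$, or if some $\|z_j\|$ exceeds $c_0/2$.

### B. Three squeezing rules

*Procedure S (sphere).* In sweep $p$, apply (4) to $\mathcal B(u_{z_{p-1}},11\ell^5\delta_{p-1})$ and compute $z_p$. Accept if $\|z_p-z_{p-1}\|\le\ell^5\delta_{p-1}$.

*Procedure U (unsafe).* In sweep $p$, squeeze each atom with $|a_i^Tu_{z_{p-1}}|>\ell^7\delta_{p-1}$, using the sign of this inner product. Then accept.

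*Procedure V (verification, $p\ge2$).* Simulate U with $p-1$ sweeps, storing the rounded undecided atoms and $\sum\sigma_i\tilde a_i$. Let $\hat u$ be the dual solution of this rounded squeezed problem. In sweep $p$, repeat the same decisions. Accept if $\sigma_ia_i^T\hat u>n^{-2}$ for every squeezed atom.

## V. Conclusions

We have determined the memory needed for safe squeezing on Gaussian dictionaries, up to polylogarithmic factors for any fixed number of sweeps. For one sweep with a small auxiliary state, we have found the leading constant. An extra sweep gives a polynomial gain, and so does allowing a small error probability. Refining the safe region does not when $R_p\ge\sqrt m$. The results are asymptotic and need $n/m$ to be at least polylogarithmic, so they do not cover the bounded redundancy of the experiments in [5].

## Appendix A: Regularity and Stability

We use three standard Gaussian facts [15], [16].

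- *Concentration.* If $F$ is $L$-Lipschitz, then $\gamma(F\le\mathbb EF-t)\le e^{-t^2/2L^2}$.
- *Separated sets.* For measurable sets, $\gamma(S)\gamma(S')\le e^{-\operatorname{dist}(S,S')^2/4}$.
- *Sudakov's inequality.* If $T$ contains $M$ points at mutual distance at least $r$, then $\mathbb E\sup_{v\in T}g^Tv\ge cr\sqrt{\log M}$.

### A. Regular blocks

Call $A_J$ *regular* if the following hold for all unit vectors $\theta,\theta'$.

- **(R1)** $\|a_i\|\le2\sqrt m$ for $i\in J$.
- **(R2)** $\|\zeta_J(\theta)\|\le\ell^{7/4}\sqrt\mu$. Moreover, $\|\zeta_J(\theta)-\zeta_J(\theta')\|\le\ell^{7/4}\sqrt{\mu r}$ for $r\ge\max(\mu,\|\theta-\theta'\|)$.
- **(R3)** For $t\ge\ell^2\mu$, the number of $i\in J$ with $|a_i^T\theta|\le t$ differs from $|J|\Phi(t)$ by at most $\ell^{-1/3}n\min(t,1)$.

**Lemma 1.** *For fixed $J$, the matrix $A_J$ is regular with probability at least $1-n^{-3}$.*

*Proof.* Concentration gives (R1). Intersections of three half-spaces cut out $e^{O(m\ell)}$ subsets of $2n$ points. The relative Vapnik–Chervonenkis inequalities [17, Theorem 5.1] therefore give, with probability $1-n^{-4}$ and for all such sets $S$,

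$$\big|\operatorname{card}\{i\in J:a_i\in S\}-|J|\gamma(S)\big|\le C\big(\sqrt{n\gamma(S)m\ell}+m\ell\big). \tag{9}$$

This implies (R3). By concentration and a union bound, with probability $1-n^{-4}$ every sum of $j$ distinct atoms has norm at most $C\sqrt{j(m+j\ell)}$, for all $j$.

Let $S$ be an intersection of two half-spaces with $\gamma(S)\le r$, where $r\ge\mu$. For a unit vector $v$, write

$$(v^Ta)_+=\int_0^{2\sqrt\ell}\mathbf 1_{v^Ta>t}\,dt+(v^Ta-2\sqrt\ell)_+ .$$

Sum over the atoms in $S$. By (9), the integral term deviates from its mean by at most $C\ell^{3/2}\sqrt{nmr}$. The last term is nonzero for at most $Cm\ell$ atoms, so its sum is at most $Cm\ell^{3/2}$. The mean of that sum is at most $1$.

Repeating this with $-v$ shows that $\sum_{i\in J}a_i\mathbf 1_S(a_i)$ is within $C\ell^{3/2}\sqrt{nmr}$ of its mean. Apply the bound to half-spaces, and to the two wedges where the signs of $a^T\theta$ and $a^T\theta'$ differ. Each wedge has measure at most $\|\theta-\theta'\|$, so (R2) follows. ∎

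Split the dictionary into $q=p+1$ consecutive *blocks* whose sizes differ by at most one. Let $\mathcal E$ be the event that all blocks are regular. Hypothesis (2) gives $2^p\le\ell$, hence $q\le\ell^{1/4}$. Any union of regular blocks thus satisfies (R2) with $\ell^2$ in place of $\ell^{7/4}$. Also, for $t\ge\ell^2\mu$, a slab $\{|a^T\theta|\le t\}$ contains

$$\text{at least } n\min(t,1)/\ell \text{ atoms of each regular block, and at most } nt \text{ atoms in all on }\mathcal E. \tag{10}$$

### B. Stability of the dual solution

For a sublinear function $F$, let $u[F]$ be the projection of $y$ onto $\{F\le\tau\}$. Then $u^\star=u[H]$ for $H(u)=\|A^Tu\|_1/(\beta n)$, and $\theta+\zeta(\theta)\in\partial H(\theta)$.

For $\|z\|\le c_0$, a unit vector $\theta$ equals $\Psi(z)$ if and only if

$$y=\alpha\theta+W(\theta+z),\qquad \alpha=\tau/(1+z^T\theta), \tag{11}$$

for some $W\ge0$. In that case $u_z=\alpha\theta$, $2\tau/3\le\alpha\le2\tau/(1+\tau)$ and $c\le W\le2$.

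**Lemma 2.** *Let $\|z\|,\|z'\|\le c_0$ and $\theta=\Psi(z)$. If $\theta+z'\in\partial F(\theta)$, then $\|u[F]-u_z\|\le10\|z-z'\|$.*

*Proof.* The point $u'=\tau\theta/(1+z'^T\theta)$ satisfies $F(u')=\tau$ and $\|u'-u_z\|\le4\|z-z'\|$. It is the projection of $y'=u'+W(\theta+z')$ onto $\{F\le\tau\}$. Projections are nonexpansive, so $\|u[F]-u'\|\le\|y-y'\|\le6\|z-z'\|$. ∎

For $F=H$ and $z'=\zeta(\theta)$, the ball $\mathcal B(u',\|y-y'\|)$ is exactly the GAP sphere of the primal-dual pair $\big(W\operatorname{sgn}(A^T\theta)/(\beta n),\,u'\big)$.

Taking $F(u)=\|u\|+z'^Tu$ shows that $\Psi$ is $C$-Lipschitz on $\mathcal B(0,c_0)$. Taking $F=H$ gives, on $\mathcal E$ and with $\theta^\star=u^\star/\|u^\star\|$,

$$\|\theta^\star-\Psi(z)\|\le C\|\zeta(\Psi(z))-z\|. \tag{12}$$

On $\mathcal E$ we have $H(y)>\tau$, that is, $\lambda<\lambda_{\max}$. The optimality condition for $u^\star$ then has the form (11), with some $z^\star\in\partial H(\theta^\star)-\theta^\star$. Every subgradient at $\theta^\star$ is a convex combination of values of $G$ arbitrarily close to $\theta^\star$. Hence, for $r\ge\max(\mu,\|\theta-\theta^\star\|)$,

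$$\theta^\star=\Psi(z^\star),\qquad \|z^\star\|\le\ell^2\sqrt\mu,\qquad \|z^\star-\zeta(\theta)\|\le\ell^2\sqrt{\mu r}. \tag{13}$$

Since $\Psi(0)=y$, this also gives $\|\theta^\star-y\|\le C\ell^2\sqrt\mu$.

Next, for squeezed indices $\mathcal I$ with signs $\sigma_i$, put $H_{\mathcal I}(u)=(\|A_{\bar{\mathcal I}}^Tu\|_1+s^Tu)/(\beta n)$ and $u_{\mathcal I}=u[H_{\mathcal I}]$. Define $\hat u$ in the same way from the rounded atoms.

**Lemma 3.** *We have $\|\hat u-u_{\mathcal I}\|\le n^{-3}$. If the open cone $\{u:\sigma_ia_i^Tu>0\ \forall i\in\mathcal I\}$ contains $u_{\mathcal I}$ or $u^\star$, then $u_{\mathcal I}=u^\star$.*

*Proof.* Rounding changes $H_{\mathcal I}(u)$ by at most $\eta\tau\|u\|$, with $\eta=Cn^{-7}$. Both projections have norm at most $1$. Each therefore becomes feasible for the other problem after division by $1+\eta$.

Thus $v=\hat u/(1+\eta)$ satisfies $H_{\mathcal I}(v)\le\tau$ and $\|y-v\|\le\|y-u_{\mathcal I}\|+2\eta$. The projection inequality gives $\|v-u_{\mathcal I}\|^2\le\|y-v\|^2-\|y-u_{\mathcal I}\|^2\le8\eta$, which proves the first claim.

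For the second, note that $H_{\mathcal I}\le H$, with equality on the cone. If $u_{\mathcal I}$ lies in the cone, it is feasible for $H$ and so equals $u^\star$. If $u^\star$ lies in the cone, it is a local, hence global, solution for $H_{\mathcal I}$. ∎

## Appendix B: Proof of Theorem 2

Unless a rejection occurs, $\|z_{j+1}-\zeta(\theta_j)\|\le3\mu$. Suppose that $\mathcal E$ holds and that all $\|g_j\|\le2\sqrt m$. We claim that

$$\|z_{j+1}-z_j\|\le\ell^5\delta_j,\qquad \|u^\star-u_{z_j}\|\le11\ell^5\delta_j. \tag{14}$$

The first bound holds for $j=0$ by (R2). It propagates because

$$\|z_{j+2}-z_{j+1}\|\le\ell^2\sqrt{C\mu\ell^5\delta_j}+6\mu\le\ell^5\delta_{j+1}.$$

The second bound follows from the first by Lemma 2.

**Procedure S.** That last implication holds for every dictionary that is not rejected, so S is safe. It accepts by (14). By (10), it leaves at most $C\ell^5m^{3/2}R_p$ atoms pending.

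**Procedure U.** Fix $i$. Let $u^{(i)}$ be the dual solution without atom $i$, and consider the event

$$E_i=\big\{|a_i^T(u^{(i)}-u_{z_{p-1}})|>\ell\,\|u^{(i)}-u_{z_{p-1}}\|\big\}.$$

If term $i$ is omitted from (8), both vectors are independent of $a_i$. The event then has probability at most $2e^{-\ell^2/2}$.

Now fix $A$ with $\|a_i\|\le2\sqrt m$. Restoring term $i$ shifts the conditional mean of each $z_{j+1}$ by at most $3\sqrt m/n$, while its conditional covariance is $(m/n^2)I$. The likelihood ratio of the two trajectories therefore has second moment at most $e^{9p}$. By Cauchy–Schwarz,

$$\mathbb P(E_i\cap\mathcal E)\le2e^{5p-\ell^2/4}\le n^{-3}.$$

Lemma 2 with $z=z^\star$ gives $\|u^{(i)}-u^\star\|\le30\sqrt m/n$. Combined with (14), this shows that with probability $1-1/n$,

$$\max_i|a_i^T(u^\star-u_{z_{p-1}})|\le12\ell^6\delta_{p-1}.$$

Every squeezed atom then has $\sigma_ia_i^Tu^\star\ge1/n$. By (10), at most $C\ell^7mR_p$ atoms are pending. This proves part 2.

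**Procedure V.** Acceptance gives $\sigma_ia_i^Tu_{\mathcal I}>n^{-2}-2\sqrt m\,n^{-3}>0$ for all squeezed atoms. So V is safe, by Lemma 3 and (3). If the simulated run of U achieves the margins $1/n$, Lemma 3 shows that V accepts. Each stored entry takes $O(\ell)$ bits, so a budget of $C\ell^8mR_{p-1}=C\ell^8mR_p^2$ suffices.

For part 1, use S if $R_p\ge\sqrt m$, and V if $R_p<\sqrt m$ and $p\ge2$. In the remaining case $k_1=n$, and nothing needs to be squeezed. ∎

## Appendix C: Proof of Theorem 1

Sections A and B show that $G_X$ is very unlikely to take prescribed values at many well-spread points. Section C deduces that $\theta^\star$ cannot be located too early. Section D turns this uncertainty into a cost for safety.

### A. Spread configurations

Unit vectors $\theta_1,\dots,\theta_N$ are *$(r,D)$-spread*, where $r\le1/2$, if for some unit vector $\psi$ they can be written

$$\theta_j=\cos\phi_j\,\psi+\sin\phi_j\,v_j,\qquad r/3\le\sin\phi_j\le r,$$

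where the $v_j$ are unit vectors orthogonal to $\psi$ such that

$$|v_j^Tv_{j'}|\le\tfrac12\quad(j\ne j'),\qquad \|[v_1,\dots,v_N]\|^2\le C_1N/D.$$

Here $C_1$ is an absolute constant supplied by the next proof. That proof uses the maximal-density argument familiar from geometric measure theory.

**Lemma 4.** *Let $D\ge\ell^7$ and $1/n\le r_0\le1/4$. Let $\nu$ be a finite measure on $\mathrm{Cap}(y,1/2)$ with mass at least $e^{-D}$. Suppose that every cap of radius $2r_0$ has mass at most $n^{-2D}$. Then some $\mathrm{Cap}(\psi,r)$ with $2r_0<r\le1/2$ has mass at least $2n^{-2D}$, and the normalized restriction $\bar\nu$ of $\nu$ to it satisfies*

$$\bar\nu\big(\mathrm{Cap}(\psi',\eta r)\big)\le\eta^D\qquad\text{for all }\psi'\text{ and all }\eta\in[\tfrac12,1]. \tag{15}$$

*If $m\le N\le n$, then $N$ independent samples from $\bar\nu$ are $(r,D)$-spread with probability at least $1/2$.*

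*Proof.* Maximize $\nu(\mathrm{Cap}(\psi,r))\,r^{-D}$ over $\psi$ and $r\in[r_0,1/2]$. A maximizer exists by upper semicontinuity. Comparison with $\mathrm{Cap}(y,1/2)$ shows that its mass is at least $(en)^{-D}\ge2n^{-2D}$. Hence $r>2r_0$, and maximality gives (15).

Let $b=(I-\psi\psi^T)\theta/r$ with $\theta\sim\bar\nu$, and let $v\perp\psi$ be a unit vector. If $v^Tb\ge t\ge0$, then $\|\theta-\psi-trv\|\le r\sqrt{1-t^2}$. Normalizing $\psi+trv$ does not increase this distance. Using (15) for $t\le1/2$, and monotonicity for $1/2\le t\le1$, we obtain

$$\bar\nu(v^Tb\ge t)\le e^{-Dt^2/8}\qquad(t\ge0).$$

It follows that $\mathbb E\exp(D(v^Tb)^2/16)\le3$. A union bound over a $1/2$-net of size $5^m$ then gives $\|[b_1,\dots,b_N]\|^2\le CN/D$ with probability at least $3/4$.

By (15), $\|b_j\|\ge1/3$ except with probability $2^{-D}$. With $v_j=b_j/\|b_j\|$, the tail bound gives $|v_j^Tb_{j'}|\le1/6$ except with probability $2e^{-D/288}$. A union bound over the indices finishes the proof. ∎

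### B. A small-ball estimate

**Lemma 5.** *Let $X$ be a block, and fix vectors $f_1,\dots,f_N$. Fix $(r,D)$-spread vectors $\theta_1,\dots,\theta_N$ with*

$$r\ge\ell^{10}\mu,\qquad \ell^7\le D\le m,\qquad N\le nrD/(m\ell^8).$$

*The probability that $X$ is regular and*

$$\operatorname{dist}\big(G_X(\theta_j)-f_j,\ \operatorname{span}(y,\theta_j)\big)\le\ell^{-3}\sqrt{\mu r}\quad\text{for all }j$$

*is at most $\exp(-Nm\ell^{-21})$.*

*Proof.* **Step 1: decoupling the signs from the atoms.** Let $d=\lceil m\ell^{-20}\rceil$. Let $V$ be a uniformly random $d$-dimensional subspace of $\{y,\psi\}^\perp$. Write $P$ and $P_j$ for the projectors onto $V$ and $V\cap\theta_j^\perp$. Let $\theta'_j$ be the normalization of $(I-P)\theta_j$.

Fix $X$ in the event of the lemma. Since $P_j$ annihilates $y$, $\theta_j$ and $\theta_j'$,

$$P_j\big(G_X(\theta'_j)-f_j\big)=P_j\big(e_j+\zeta_X(\theta'_j)-\zeta_X(\theta_j)\big),$$

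where $e_j$ does not depend on $V$ and $\|e_j\|\le\ell^{-3}\sqrt{\mu r}$.

The vector in the right-hand parentheses depends on $V$ only through $P\theta_j$. Given $P\theta_j$, the range of $P_j$ lies in $\{y,\psi,\theta_j,P\theta_j\}^\perp$, and its law is invariant under rotations of that space. Hence $\mathbb E[P_j\mid P\theta_j]\preceq\frac d{m-4}I$. We also have $\mathbb E\|\theta'_j-\theta_j\|\le2\,\mathbb E\|P\theta_j\|\le Cr\ell^{-10}$.

By (R2), the displayed vector thus has mean square at most $C\ell^{-6}dr/n$. Markov's inequality shows that, with probability at least $3/4$ over $V$,

$$\sum_j\|P_j(G_X(\theta'_j)-f_j)\|^2\le C\ell^{-6}Ndr/n. \tag{16}$$

Moreover, $\max_j\|Pv_j\|\le1/10$ except with probability $Ne^{-cm}$. By Fubini's theorem we may fix such a $V$ and, at the cost of a factor $2$, bound the probability that $X$ is regular and satisfies (16).

Let $S_{ij}=\operatorname{sgn}(a_i^T\theta'_j)$ and $\kappa=nr\ell^{-4}$. Each $P-P_j$ has rank at most one. The corresponding coordinate of $G_X(\theta_j')$ lies in $[-2,2]$, and we round it to a multiple of $1/n$. Then (16) implies

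$$\|PXS-Z\|_F^2\le\kappa dN/\ell \tag{17}$$

for some $Z$ in a fixed list of at most $(5n)^N$ matrices.

Since $\theta'_j\perp V$, the matrices $PX$ and $S$ are independent. Given $S$, the $d$ rows of $PXS$ in an orthonormal basis of $V$ are independent $\mathcal N(0,S^TS)$ vectors. The Gaussian integral gives

$$\mathbb E\big[e^{-\|PXS-Z\|_F^2/2\kappa}\,\big|\,S\big]\le\det(I+S^TS/\kappa)^{-d/2}.$$

So (17) has conditional probability at most $e^{dN/(2\ell)-dN/8}$ whenever

$$\log\det(I+S^TS/\kappa)\ge N/4. \tag{18}$$

**Step 2: one row of $S$.** Condition on the numbers $a_i^T\psi$. By (10), we may assume that $|a_i^T\psi|\le r$ for at least $K=\lceil nr/\ell\rceil$ atoms. The corresponding rows are independent and have the form

$$\sigma=\big(\operatorname{sgn}(t_j+g^Tv'_j)\big)_{j\le N},\qquad |t_j|\le4.$$

Here $g$ is standard Gaussian and $v'_j$ is the normalization of $(I-P)v_j$. The Gram matrix $\Gamma$ of the $v'_j$ has off-diagonal entries of modulus at most $2/3$, and $\|\Gamma\|\le CN/D$.

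Let $w_{jh}$ be the orthonormal Hermite coefficients of $\operatorname{sgn}(t_j+\cdot)$, and put $\Delta_h=\operatorname{diag}_j(w_{jh})$. Then

$$\mathbb E\sigma\sigma^T=\sum_{h\ge0}\Delta_h\Gamma^{\circ h}\Delta_h,$$

where $\Gamma^{\circ h}$ is the entrywise power. All terms are positive semidefinite. For $h\ge h_0=\lceil3\ell\rceil$, diagonal dominance gives $\Gamma^{\circ h}\succeq I/2$.

Two standard Gaussians with correlation $1-\eta$, where $0<\eta\le1$, fall on opposite sides of $-t_j$ with probability at least $c\sqrt\eta$. Therefore

$$c\sqrt\eta\le\sum_hw_{jh}^2\big(1-(1-\eta)^h\big)\le h_0\eta+\sum_{h\ge h_0}w_{jh}^2.$$

Taking $\sqrt\eta=c/(2h_0)$ yields $\mathbb E\sigma\sigma^T\succeq(c/\ell)I$. Since $\|\sigma\|=\sqrt N$, every projector $Q$ of rank at least $N/2$ satisfies $\mathbb E\|Q\sigma\|\ge c_2\sqrt N/\ell$, for an absolute constant $c_2>0$.

Define $\tilde\sigma$ by replacing $\operatorname{sgn}(x)$ with $x/\omega$ clipped to $[-1,1]$, where $\omega=(c_2/(4\ell))^2$. Consider

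$$F(g)=\|Q\tilde\sigma\|-\|\sigma-\tilde\sigma\|\le\|Q\sigma\|.$$

Because $|\sigma_j-\tilde\sigma_j|=1-|\tilde\sigma_j|$, the function $F$ is $C\ell^2\sqrt{N/D}$-Lipschitz. Its mean is at least $c_2\sqrt N/\ell-2\sqrt{N\omega}=c_2\sqrt N/(2\ell)$. Concentration gives

$$\mathbb P\big(\|Q\sigma\|\le c_2\sqrt N/(4\ell)\big)\le e^{-cD/\ell^6}. \tag{19}$$

**Step 3: the determinant.** Expose the $K$ rows in turn, and put $M_i=I+\kappa^{-1}\sum_{i'\le i}\sigma_{i'}\sigma_{i'}^T$. Let $Q_i$ project onto the $\lceil N/2\rceil$ lowest eigendirections of $M_{i-1}$. Call row $i$ good if $\|Q_i\sigma_i\|>c_2\sqrt N/(4\ell)$. By (19), at least $K/2$ rows are good, except with probability

$$2^Ke^{-cDK/\ell^6}\le e^{-Dnr/\ell^8}\le e^{-mN}.$$

Suppose that this holds and that $\log\det M_K<N/4$. Then fewer than $N/2$ eigenvalues of any $M_i$ exceed $2$. Since $N\le\kappa$, each good row increases the log-determinant by

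$$\log\big(1+\sigma_i^TM_{i-1}^{-1}\sigma_i/\kappa\big)\ge cN/(\ell^2\kappa).$$

These increments add up to at least $cN\ell$, a contradiction. Hence (18) holds.

The probability in the lemma is therefore at most

$$2\big[(5n)^Ne^{dN/(2\ell)-dN/8}+e^{-mN}\big]\le e^{-Nm\ell^{-21}}.\qquad∎$$

### C. The dual solution cannot be located early

Fix the seed and assume that the budget is $k\le k_p/\Lambda$. Call the state after each block a *message*. For $0\le j\le p$, let $X_j$ be block number $q-j$, let $Y_j$ consist of the other blocks, and let $\Pi_j$ list the first $jp$ messages.

For $j\ge1$, the list $\Pi_j$ ends just after $X_j$ is read in sweep $j$. We include in $\Pi_p$ the set $\mathcal P$ of indices pending at that time. Each $\Pi_j$ takes at most $e^{km\ell}$ values. We use two structural facts.

- The event $\{\Pi_j=\pi\}$ is a product over the blocks. So $X_j$ and $Y_j$ are independent given $\Pi_j$.
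- The pair $(\Pi_j,X_j)$ is a function of $(\Pi_{j-1},Y_{j-1})$, because the $p$ new messages do not involve $X_{j-1}$.

Put $L_j=\ell^{22+4j}$. Then $L_j^5\le\Lambda$ for $j\le p-1$.

**Lemma 6.** *For $0\le j\le p-1$, every unit-vector estimator $\hat\theta=\hat\theta(\Pi_j,Y_j)$ satisfies*

$$\mathbb P\big(\mathcal E,\ \|\hat\theta-\theta^\star\|\le\delta_j/L_j\big)\le e^{-m/L_j}.$$

*Proof.* Call this event $\mathcal S$, and write $X=X_j$ and $Y=Y_j$. On $\mathcal S$, equation (11) places $z^\star$ within $C\delta_j/L_j$ of $\operatorname{span}(y,\hat\theta)$. By (13) and $R_{j+2}\ge\sqrt\Lambda$, we also have $\|\zeta(\hat\theta)-z^\star\|\le\ell^2\delta_j/R_{j+2}\le\delta_j/L_j$. Hence

$$\operatorname{dist}\big(G_X(\hat\theta)+G_Y(\hat\theta),\ \operatorname{span}(y,\hat\theta)\big)\le C\delta_j/L_j. \tag{20}$$

For $j=0$, condition on $Y$. The projection of $G_X(\hat\theta)$ onto $\{y,\hat\theta\}^\perp$ is an isotropic Gaussian vector with variance at least $1/(2qn)$ per coordinate. So (20) has probability at most $(C\sqrt q/L_0)^{m-2}\le e^{-m}$.

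Now let $j\ge1$ and assume the claim for $j-1$. Set

$$L=L_{j-1},\qquad D=\frac m{L\ell^2},\qquad r_0=\frac{\delta_{j-1}}{4L}. \tag{21}$$

Call $(\pi,X)$ *diffuse* if $\mathbb P(\mathcal E,\ \theta^\star\in\mathcal C\mid\pi,X)\le n^{-2D}$ for every cap $\mathcal C$ of radius $3r_0$.

For a pair that is not diffuse, some point of a fixed finite $r_0$-net is within $4r_0$ of $\theta^\star$, on $\mathcal E$, with conditional probability above $n^{-2D}$. This defines an estimator based on $(\Pi_{j-1},Y_{j-1})$. By induction, such pairs have probability at most $n^{2D}e^{-m/L}\le e^{-D}$.

Call a diffuse pair *critical* if $\mathbb P(\mathcal S\mid\pi,X)\ge e^{-D}$. Then

$$\mathbb P(\mathcal S)\le2e^{-D}+\mathbb P(\text{critical}). \tag{22}$$

Fix $\pi$ and let

$$N=\big\lfloor nr_0D/(m\ell^8)\big\rfloor=\big\lfloor mR_j/(4L^2\ell^{10})\big\rfloor\in[m,n].$$

Draw $Y^{(1)},\dots,Y^{(N)}$ independently from the law of $Y$ given $\pi$. For a critical pair, Lemma 4 applies to the conditional law of $\hat\theta$ restricted to $\mathcal S$, because $\delta_j/L_j\le r_0$. So, with probability at least $n^{-2DN}$, all pairs $(X,Y^{(h)})$ lie in $\mathcal S$ and the vectors $\hat\theta(\pi,Y^{(h)})$ are $(r,D)$-spread for some $r\ge r_0$.

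Conversely, fix samples whose estimates are spread in this way. Since $\sqrt{\mu r_0}=\delta_j/(2\sqrt L)$, the right side of (20) is at most $\ell^{-3}\sqrt{\mu r}$. By Lemma 5, the set of regular $X$ satisfying (20) for all $N$ samples has Gaussian measure at most $e^{-Nm\ell^{-21}}$. Fubini's theorem gives

$$\gamma\{X:(\pi,X)\text{ is critical}\}\le n^{2DN}e^{-Nm\ell^{-21}}\le e^{-Nm\ell^{-22}}.$$

Finally, $k\le mR_{p-1}/\Lambda\le mR_j/L^5\le N\ell^{-24}$. Summing over the $e^{km\ell}$ values of $\pi$ gives $\mathbb P(\text{critical})\le e^{-D}$. Thus $\mathbb P(\mathcal S)\le3e^{-D}\le e^{-m/L_j}$. ∎

### D. The cost of safety

Take $j=p$, so that $X$ is the first block. Use the parameters (21), and let $\mathcal S=\mathcal E\cap\{\text{accept}\}$. The derivation of (22) used only Lemma 6 at level $p-1$, so it still applies. It remains to bound the probability of a critical pair.

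Let $\mathcal Y$ be the set of all $Y$ that are compatible with $\pi$, have regular blocks, and lead to acceptance. It depends only on $\pi$ and the pending atoms $A_{\mathcal P}$. The other atoms of $X$ have already been squeezed, with signs determined by $(\pi,X)$. For regular $X$, safety gives

$$\sigma_ia_i^T\theta^\star(X,Y)\ge0\quad\text{for every such atom and every }Y\in\mathcal Y. \tag{23}$$

This is the only use of safety.

Let $(\pi,X)$ be critical. Apply Lemma 4 to the conditional law of $\theta^\star$ restricted to $\mathcal S$. By (15), there are at least $2^D$ elements $Y\in\mathcal Y$ whose solutions $\theta^\star(X,Y)$ lie in $\mathrm{Cap}(\psi,r)$ at mutual distance at least $r/2$.

Round $\psi$ to a unit vector $\bar\psi$, then $r$ to $\bar r$, and $\zeta_X(\bar\psi)$ to $\bar z$, using fixed $1/n$-nets. There are at most $e^{Cm\ell}$ possible triples. Define

$$T=\big\{\Psi(\bar z+\zeta_Y(\bar\psi)):Y\in\mathcal Y\big\}\cap\mathrm{Cap}(\bar\psi,2\bar r).$$

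This set depends on $X$ only through $\pi$, $A_{\mathcal P}$ and the triple.

Let $Y\in\mathcal Y$ and $\theta=\Psi(\bar z+\zeta_Y(\bar\psi))$. If either $\theta$ or $\theta^\star(X,Y)$ lies in $\mathrm{Cap}(\bar\psi,2\bar r)$, then

$$\|\theta-\theta^\star(X,Y)\|\le C\ell^2\sqrt{\mu r}\le C\ell^2r/L^2. \tag{24}$$

In the first case, use (12) and (R2). In the second, use (13) and the Lipschitz property of $\Psi$. The last inequality follows from $\mu/r\le4L/R_p\le4L^{-4}$. In particular, $T$ contains $2^D$ points at mutual distance at least $\bar r/4$.

Put $t=\bar r\sqrt D/\ell$ and

$$\Omega=\Big\{a:\ \sup_{\theta\in T}a^T(\theta-\bar\psi)\le2t\Big\}.$$

By Sudakov's inequality, the supremum has mean at least $c\bar r\sqrt D$. It is $2\bar r$-Lipschitz in $a$, so $\gamma(\Omega)\le e^{-cD}$.

By (23), (24) and (R1), a squeezed atom of $X$ satisfies $\sigma_ia_i^T\theta\ge-t$ for all $\theta\in T$. If also $|a_i^T\bar\psi|\le t$, then $-\sigma_ia_i\in\Omega$. By (10), the number of atoms of $X$ in this slab is at least

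$$\frac{n\min(t,1)}\ell\ \ge\ \min\Big(\frac{m^{3/2}R_p}{4L^{3/2}\ell^3},\ \frac n\ell\Big)\ \ge\ \frac{k_p}{L^2}.$$

At most $k\le k_p/L^5$ of them are pending. So at least $K=\lceil k_p/(2L^2)\rceil$ atoms outside $\mathcal P$ lie in $\Omega\cup(-\Omega)$.

Now fix $\pi$ and the triple, and work under the unconditioned law of $X$. Given $A_{\mathcal P}$, the set $\Omega$ is fixed and the other atoms are independent Gaussians. The sets involved are obtained from Borel sets by projection and complementation, so they are measurable for the completed measure. The probability that $\gamma(\Omega)\le e^{-cD}$ and that $K$ such atoms exist is at most

$$(2ne^{-cD})^K\le e^{-mk_p/L^4}.$$

There are at most $e^{km\ell+Cm\ell}\le e^{C\ell mk_p/L^5}$ choices of $\pi$ and the triple. Hence $\mathbb P(\text{critical})\le e^{-D}$. By (22), the procedure accepts with probability at most $3e^{-D}+qn^{-3}\le1/n$. ∎

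## Appendix D: Proof of Theorem 3

It suffices to prove both parts with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. We ignore integer rounding of block sizes.

Let $P=I-yy^T$ and $\xi_J=-(1-\tau)PG_J(y)$. If $|J|=(1-x)n$, then $\sqrt m\,\xi_J/\rho(x)$ is standard Gaussian in $y^\perp$.

Equation (11) gives $P\theta^\star=-\frac W{\alpha+W}Pz^\star$, where $\alpha=\tau+O(\|z^\star\|)$ and $\alpha+W=1+O(\|z^\star\|)$. By (13), any split $A=(X,Y)$ into two regular parts therefore satisfies

$$\theta^\star=y+\xi_X+\xi_Y+O(\ell^3\mu^{3/4}). \tag{25}$$

The error is $o(\sqrt\mu)$. Also $k^\star\ge cn\min(\sqrt m\,\rho(0),1)$, so all errors from (R3) below are $o(k^\star)$.

### A. Lower bound

Let $x$ be the smaller of $1-\varepsilon$ and a maximizer in (6), and put $\rho=\rho(x)$. Then $nx\Phi(\sqrt m\rho)\ge(1-\varepsilon)k^\star$. Let $X$ consist of the first $xn$ atoms.

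The state after $X$, the pending set $\mathcal P$ and the atoms $A_{\mathcal P}$ determine the set $\mathcal Y$ of regular continuations that lead to acceptance. Irregular inputs, and the cases where $\mathcal Y$ has probability below $1/n$, contribute $o(1)$ to the acceptance probability.

In the other cases, $T=\{\sqrt m\,\xi_Y/\rho:Y\in\mathcal Y\}$ has Gaussian measure at least $1/n$ in $y^\perp$. Let

$$\Omega=\{a:\ a^Tg\le(1-\varepsilon)m\ \text{ for all } g\in T\}.$$

Remove from $T$ and $P\Omega$ the points of squared norm below $(1-\varepsilon/2)m$. These points have measure at most $e^{-c\varepsilon^2m}$. The remaining sets are at distance at least $\sqrt{\varepsilon m}$. The inequality for separated sets gives

$$\gamma(\Omega)\le2ne^{-\varepsilon m/4}+e^{-c\varepsilon^2m}\le e^{-c'\varepsilon^2m}.$$

Choose $\psi$ in a fixed $1/n$-net of the sphere, within $o(\rho)$ of $y+\xi_X$. By safety and (25), every squeezed atom of $X$ with $|a_i^T\psi|\le(1-2\varepsilon)\sqrt m\rho$ satisfies $-\sigma_ia_i\in\Omega$.

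By (R3) and the concavity of $\Phi$, this slab holds at least $(1-4\varepsilon)k^\star$ atoms of $X$. If $|\mathcal P|\le(1-5\varepsilon)k^\star$, then at least $\varepsilon k^\star$ atoms outside $\mathcal P$ lie in $\Omega\cup(-\Omega)$. Take a union bound over the state and $\mathcal P$, conditioning on $A_{\mathcal P}$ as before. This event has probability at most

$$2^B(n+1)^{k^\star}\big(2ne^{-c'\varepsilon^2m}\big)^{\varepsilon k^\star}=o(1).$$

### B. Upper bound

Let $h=\lceil1/\varepsilon\rceil$ and $x_j=j/h$. For $0\le j<h$, after $x_jn$ atoms, compute $\psi_j=y+\xi_{\{1,\dots,x_jn\}}$ with rounded summands. Form the ball

$$\mathcal B_j=\mathcal B\big(\tau\psi_j,\ (1+\varepsilon)\tau\rho(x_j)\big).$$

Apply (4) with $\mathcal B_j$ to all pending atoms, and then to each new atom until the next checkpoint. Store the centers and the rounded squeezed sum. Reject if some atom has norm above $2\sqrt m$.

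At the end, compute $\hat u$ as in Lemma 3. Accept if $\|\hat u-\tau\psi_j\|\le(1+\varepsilon/2)\tau\rho(x_j)$ for all $j$. Acceptance puts $u_{\mathcal I}$ in every $\mathcal B_j$, so Lemma 3 and (3) prove safety.

We have $y^T\zeta(y)=O_{\mathbb P}(n^{-1/2})$. Hence (11) and (13) give $u^\star=\tau\theta^\star+o_{\mathbb P}(\sqrt\mu)$. By (25) and concentration, with probability $1-o(1)$,

$$\|u^\star-\tau\psi_j\|=(1+o(1))\,\tau\rho(x_j)\quad\text{for all }j<h.$$

On this event $u_{\mathcal I}=u^\star$, and the acceptance test is passed.

Finally, with probability $1-o(1)$, all $h$ prefixes are regular and all atoms have norm $(1+o(1))\sqrt m$. Between checkpoints $j$ and $j+1$, property (R3) bounds the number of pending atoms by

$$nx_{j+1}\Phi\big((1+2\varepsilon)\sqrt m\,\rho(x_j)\big)+o(k^\star)\le(1+C\varepsilon)k^\star.\qquad∎$$

## References

[1] L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination in sparse supervised learning," UC Berkeley, Tech. Rep. EECS-2010-126, 2010.

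[2] Z. J. Xiang, Y. Wang, and P. J. Ramadge, "Screening tests for Lasso problems," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, 2017.

[3] O. Fercoq, A. Gramfort, and J. Salmon, "Mind the duality gap: safer rules for the Lasso," in *Proc. ICML*, 2015.

[4] T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet, "One to beat them all: 'RYU' – a unifying framework for the construction of safe balls," *Open J. Math. Optim.*, vol. 6, 2025.

[5] C. Elvira and C. Herzet, "Safe squeezing for antisparse coding," arXiv:1911.07508, 2019.

[6] J. I. Munro and M. S. Paterson, "Selection and sorting with limited storage," *Theoret. Comput. Sci.*, vol. 12, 1980.

[7] S. Guha and A. McGregor, "Stream order and order statistics: quantile estimation in random-order streams," *SIAM J. Comput.*, vol. 38, 2009.

[8] A. Chakrabarti, T. S. Jayram, and M. Pătraşcu, "Tight lower bounds for selection in randomly ordered streams," in *Proc. SODA*, 2008.

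[9] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617, 2019.

[10] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," arXiv:1904.08544, 2019.

[11] S. Portnoy and R. Koenker, "The Gaussian hare and the Laplacian tortoise," *Statist. Sci.*, vol. 12, 1997.

[12] J. Jurečková and M. Malý, "The asymptotics for studentized k-step M-estimators of location," *Sequential Anal.*, vol. 14, 1995.

[13] X. Chen, W. Liu, and Y. Zhang, "Quantile regression under memory constraint," *Ann. Statist.*, vol. 47, 2019.

[14] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[16] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

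[17] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.
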